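# Chasing Linear Inequalities with Two Variables per Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A feasible system of linear inequalities in $n$ variables changes over time, and a solution must be maintained online with little movement in the $\ell_1$ norm. For general systems, $n$ changes can force a movement $\Omega(\sqrt n)$ times that of the best offline trajectory. We show that with two variables per inequality, a deterministic algorithm achieves the ratio $O(\log^5(n+D))$, where $D$ is the number of steps in which inequalities are deleted. The bound does not depend on the coefficients or on the number of insertions, and no inequality is ever violated.

The method also admits some inequalities with arbitrarily many variables. For monotone two-variable inequalities together with covering inequalities, the ratio over $T$ steps is $O(\log^5(n+T))$. For pre-Leontief systems stratified into $h$ fixed levels, it is $O(h\log^5(n+T))$. These results concern movement only, and not running time.

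## 1. Introduction

This paper deals with two classes of linear systems.

**Definition 1.1** A system $Ax\le b$ in $n\ge2$ real variables is a *TVPI* system if no row of $A$ has more than two nonzero entries. An inequality is *monotone* if it has at most one positive and at most one negative coefficient. It is a *covering* inequality if it has no positive coefficient.

Suppose that each variable $x_i$ has a level $\ell(i)\in\{1,\dots,h\}$. A system is *$h$-stratified* if each of its inequalities is of one of the following types:

(a) a monotone inequality whose variables have a common level;

(b) a covering inequality;

(c) an inequality with exactly one positive coefficient, whose other variables all have higher levels than the variable with that coefficient.

Stratified systems are pre-Leontief [10], that is, each row has at most one positive entry. Every mixture of monotone and covering inequalities is 1-stratified.

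Cohen and Megiddo [9] gave fast algorithms for solving a TVPI system. They also characterized TVPI polyhedra: these are the polyhedra whose nonempty intersections with boxes always contain the centers of their own bounding boxes. This center has a property that invites a question. When inequalities are inserted, the bounding box shrinks, so its center travels at most half the sum of the initial side lengths. The center is therefore stable relative to the *size* of the feasible region. We ask whether some solution is stable relative to the movement that is actually *necessary*, even when inequalities are also deleted.

**Problem 1.2 [Chase a system]** Start at $x^0=0$. At step $t=1,\dots,T$ a feasible system with solution set $F_t$ is revealed, and a point $x^t\in F_t$ must be chosen. The cost is $\sum_t\|x^t-x^{t-1}\|_1$.

We write $\mathrm{OPT}$ for the least cost achievable with knowledge of the whole sequence. An algorithm has *ratio* $\rho$ if its cost is at most $\rho\cdot\mathrm{OPT}$. We denote by $D$ the number of steps $t\ge2$ with $F_t\not\subseteq F_{t-1}$. Insertions do not contribute to $D$.

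Problem 1.2 is a case of convex body chasing, which was introduced by Friedman and Linial [13]. Argue, Gupta, Guruganesh, and Tang [1] and Sellke [19] obtained ratios linear in $n$, and Christianson [8] proved a linear lower bound in every norm. A lower bound of $\Omega(\sqrt n)$ in $\ell_1$ already holds for short sequences [6].

The closest earlier work is by Bhattacharya, Buchbinder, Levin, and Saranurak [3]. They achieve a logarithmic ratio for packing and covering inequalities when the packing inequalities may be violated by a constant factor, and they show that some violation is needed. Their setting does not include inequalities such as $x_i\le x_j$. Polylogarithmic ratios are also known for particular TVPI families. One example is the fractional $k$-server problem on equally spaced points of a line, written in cumulative coordinates [2, 5]. We know of no published sublinear ratio for TVPI systems in general.

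**Theorem 1.3** *TVPI systems with arbitrary real coefficients can be chased deterministically with ratio $O(\log^5(n+D))$.*

In particular, if inequalities are only inserted, the ratio is $O(\log^5 n)$, however many of them arrive.

**Theorem 1.4** *If the levels are fixed in advance, $h$-stratified systems can be chased deterministically with ratio $O(h\log^5(n+T))$.*

Neither algorithm needs to know $T$ or $D$. The two theorems cannot be merged.

**Proposition 1.5** *If TVPI inequalities and three-variable covering inequalities are both allowed, every online algorithm, even a randomized one, has ratio $\Omega(\sqrt n)$ on sequences of at most $n$ steps.*

Section 2 collects the tools that we use. Section 3 presents the basic algorithm, which stays close to the feasible region. It maintains the statistics of a random feasible point. It follows that point's mean with an error that is Lipschitz in a metric defined by the same statistics. Section 4 makes the output exactly feasible and proves the two theorems. The basic algorithm rests on one convex function, whose construction in Section 5 is the main technical step. Section 6 proves Proposition 1.5, and Section 7 lists open problems.

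## 2. Preliminaries

### 2.1. TVPI polyhedra

We use two parts of Proposition 2.12 of [9]. The first is due to Lueker, Megiddo, and Ramachandran [17].

**Proposition 2.1** [9] *Let $F$ be a TVPI polyhedron and let $B$ be a bounded axis-parallel box.*

i. *If $F\cap B\ne\emptyset$, then $F\cap B$ contains the center of its bounding box.*

ii. *If $F\cap B=\emptyset$, then at most two of the bounds defining $B$ are already inconsistent with $F$.*

Solution sets of monotone systems are closed under the coordinatewise maximum $\vee$ and minimum $\wedge$. The following doubling (see [12]) makes any TVPI system monotone.

**Remark 2.2** Put $w_i=x_i$ and $w_{-i}=-x_i$. Each TVPI inequality reads $\alpha w_i+\beta w_j\le c$, with $\alpha,\beta\ge0$ and signed indices $i,j$. Treat the $2n$ quantities $w_{\pm i}$ as independent variables, and replace the inequality by
$$\alpha w_i-\beta w_{-j}\le c,\qquad \beta w_j-\alpha w_{-i}\le c .$$
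A solution $x$ of the old system gives the solution $(x,-x)$ of the new one. A solution $w$ of the new system gives the solution $x_i=(w_i-w_{-i})/2$ of the old one.

### 2.2. Tilted means

For $\alpha>0$ and $s\in[0,1]$ let $g_\alpha(s)=\alpha s/(1-s+\alpha s)$. This map multiplies the odds $s/(1-s)$ by $\alpha$, so $g_\alpha\circ g_\beta=g_{\alpha\beta}$. For $\alpha\ge1$ it is concave and $\alpha$-Lipschitz. If a random variable $Y$ takes finitely many values, all in $[-r,r]$, define
$$E_\alpha[Y]=-r+\int_{-r}^{r}g_\alpha(\Pr[Y>\tau])\,d\tau .$$
The value does not depend on $r$, and it is nondecreasing in $\alpha$. We apply $E_\alpha$ to vectors coordinatewise.

**Proposition 2.3** *Let $\alpha\ge1$. If a random vector $Y$ always satisfies an inequality with at most one positive coefficient, then so does $E_\alpha[Y]$.*

*Proof:* The functional $E_\alpha$ is monotone and commutes with adding constants. It is the Lovász extension of the submodular function $A\mapsto g_\alpha(\Pr A)$, so it is convex and positively homogeneous [16]. Hence, for nonnegative $a_0,a_i$, the inequality $a_0Y_w\le c+\sum a_iY_i$ implies $a_0E_\alpha[Y_w]\le c+\sum a_iE_\alpha[Y_i]$. ∎

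### 2.3. Merging nearly equal values

Let $V$ be a set of $N$ elements, and let $\eta>0$. For $\xi\in R^V$ let $S(\xi)$ be the minimizer of
$$\tfrac12\|\zeta-\xi\|_2^2+\eta\sum_{\{u,v\}}|\zeta_u-\zeta_v| .$$

**Proposition 2.4** *The map $S$ commutes with adding constants, is nonexpansive in $\ell_1$, and satisfies $\|S(\xi)-\xi\|_\infty\le N\eta$. If $\xi_u\le\xi_v+\eta$, then $S(\xi)_u\le S(\xi)_v$.*

*Proof:* The first claim is clear. Let $\zeta=S(\xi)$. Optimality gives $\xi_u=\zeta_u+\eta\sum_{w\neq u}s_{uw}$, where $s_{uw}=-s_{wu}\in[-1,1]$ and $s_{uw}=1$ whenever $\zeta_u>\zeta_w$. This yields the $\ell_\infty$ bound. If $\zeta_u>\zeta_v$, then $s_{uw}\ge s_{vw}$ for all other $w$, and so $\xi_u-\xi_v>2\eta$.

Nonexpansiveness follows by an argument in the spirit of [11]. Let $\zeta'=S(\xi')$ and $A=\{u:\zeta_u>\zeta'_u\}$. For $u\in A$ and $w\notin A$ we have $\zeta_u-\zeta_w>\zeta'_u-\zeta'_w$, so $s_{uw}\ge s'_{uw}$. Summing over $A$ gives $\sum_u(\zeta_u-\zeta'_u)^+\le\sum_u(\xi_u-\xi'_u)^+$. Add the symmetric inequality. ∎

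## 3. The basic algorithm

### 3.1. The framework

Let $|V|=N\ge2$. For $\chi\in\{0,1\}^V$ put $d_\chi(u,v)=|\chi_u-\chi_v|$ and $[\chi]=(\chi,d_\chi)$. Let $M$ be the convex hull of all the points $[\chi]$. A point $(p,d)\in M$ describes a random $\chi$ through
$$p_u=\Pr[\chi_u=1],\qquad d(u,v)=\Pr[\chi_u\ne\chi_v].$$
Thus $d$ is a pseudometric, and $|p_u-p_v|\le d(u,v)\le1$. We also define
$$\Theta=\Big\{\theta\in[-1,1]^V:\sum_v\theta_v=0\Big\},\qquad \|\xi\|_*=\max_{\theta\in\Theta}\langle\theta,\xi\rangle=\min_{c\in R}\|\xi-c\mathbf 1\|_1 .$$

The following theorem is proved in Section 5.

**Theorem 3.1** *Let $0<\varepsilon\le1$, and let $J\ge2$ be an integer with $2^J\ge N$. There is a smooth function $R(\theta,p,d)$ with the following properties on $\Theta\times M$.*

i. *$R$ is convex.*

ii. *The vector $\xi=\nabla_\theta R$ equals $p$ when $\theta=0$, and it always satisfies*
$$|(\xi_u-p_u)-(\xi_v-p_v)|\le\varepsilon\, d(u,v)+2^{-J}.\tag{1}$$

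iii. *For all $\chi,\chi'$, the derivative of $R$ in the direction $(0,[\chi']-[\chi])$ has absolute value at most $L\|\chi'-\chi\|_1$, where $L=O(J^5/\varepsilon)$.*

Let $\mathcal D(z,z')=R(z)-R(z')-\langle\nabla R(z'),z-z'\rangle$. This is nonnegative on $\Theta\times M$. Projections with respect to such divergences are a standard tool for online problems [5, 7]. Here the projected state includes the auxiliary vector $\theta$, and the output is a gradient.

**Algorithm 3.2 [Track]** The input is $\chi^0$, followed online by nonempty sets $\mathcal S_t\subseteq\{0,1\}^V$.

i. Set $z^0=(0,[\chi^0])$ and $\xi^0=\chi^0$.

ii. At step $t$, let $z^t=(\theta^t,p^t,d^t)$ minimize $\mathcal D(z,z^{t-1})$ over $\Theta\times\operatorname{conv}\{[\chi]:\chi\in\mathcal S_t\}$. Output $\xi^t=\nabla_\theta R(z^t)$.

**Proposition 3.3** *For every sequence $\chi^t\in\mathcal S_t$,*
$$\sum_t\|\xi^t-\xi^{t-1}\|_*\le2L\sum_t\|\chi^t-\chi^{t-1}\|_1 .$$

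*Proof:* Let $z_*^t=(0,[\chi^t])$. For every $\theta\in\Theta$, the point $(-\theta,[\chi^t])$ is a candidate in step ii. The first-order optimality condition therefore gives
$$\langle\theta,\xi^t-\xi^{t-1}\rangle\le\langle\nabla R(z^t)-\nabla R(z^{t-1}),\,z_*^t-z^t\rangle .$$
The right side equals $\mathcal D(z_*^t,z^{t-1})-\mathcal D(z_*^t,z^t)-\mathcal D(z^t,z^{t-1})$. By property iii,
$$\mathcal D(z_*^t,z^{t-1})\le\mathcal D(z_*^{t-1},z^{t-1})+2L\|\chi^t-\chi^{t-1}\|_1 .$$
Maximize over $\theta$ and sum over $t$, using $\mathcal D(z_*^0,z^0)=0$. ∎

### 3.2. Staying close to the feasible region

**Proposition 3.4** *Let $0<\delta\le r$. Suppose that the systems are $h$-stratified and that the sets $K_t=F_t\cap[-r,r]^n$ are nonempty. There is an online algorithm that produces $X^0=0,X^1,X^2,\dots$, with $X^t$ within $\ell_\infty$ distance $\delta$ of $K_t$, such that*
$$\sum_t\|X^t-X^{t-1}\|_1=O\!\Big(h\log^5\frac{2nr}{\delta}\Big)\Big(\sum_t\|y^t-y^{t-1}\|_1+n\delta k\Big)$$
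*for every sequence $y^0=0$, $y^t\in K_t$ that changes at most $k$ times. The same statement, with $h=1$, holds for TVPI systems.*

*Proof:* By Remark 2.2, the TVPI case follows from the 1-stratified case.

*Encoding.* We encode numbers by thresholds, as in [14]. Let $\delta_0=r/\lceil3r/\delta\rceil$, and let $U$ consist of the pairs $(i,j)$ with $1\le i\le n$ and $1\le j\le2r/\delta_0$. Let $V=U\cup Z\cup O$, where the three sets are disjoint and of equal size. Thus $N=6nr/\delta_0$.

The *code* of $y\in[-r,r]^n$ is $0$ on $Z$ and $1$ on $O$. At $(i,j)$ it is $1$ exactly when $y_i\ge-r+j\delta_0$. Encoding commutes with $\vee$ and $\wedge$. Run Algorithm 3.2 with
$$\varepsilon=\frac1{3h},\qquad J=\lceil\log_2(18N^2)\rceil,$$
where $\chi^0$ is the code of $0$ and $\mathcal S_t$ is the set of codes of points of $K_t$. At time $0$ we take $\mathcal S_0=\{\chi^0\}$.

*The output.* Fix a step and omit $t$. The pair $(p,d)$ describes the code of a random point $Y\in K$ with finite support. Write $u\preceq v$ if $\chi_u\le\chi_v$ for all $\chi\in\mathcal S$. In that case $d(u,v)=p_v-p_u$, so (1) gives $\xi_u\le\xi_v+2^{-J}$.

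Let $\xi'=S(\xi)$, with $\eta=2^{-J}$. By Proposition 2.4, $\xi'$ is nondecreasing along $\preceq$. In particular, it takes its least value $\xi'_Z$ on all of $Z$ and its greatest value $\xi'_O$ on all of $O$. Moreover, $\xi'$ satisfies (1) with $2^{-J}$ replaced by $\eta'=1/(6N)$. Hence
$$|\xi'_v-\xi'_Z-p_v|\le\varepsilon p_v+\eta',\qquad|\xi'_O-\xi'_v-(1-p_v)|\le\varepsilon(1-p_v)+\eta' .$$
It follows that $\xi'_O-\xi'_Z\ge1/2$. Put
$$\hat p_v=\frac{\xi'_v-\xi'_Z}{\xi'_O-\xi'_Z},\qquad\alpha=e^{1/h}.$$
If $\eta'$ were $0$, the odds of $\hat p_v$ and $p_v$ would differ by a factor of at most $(1+\varepsilon)/(1-\varepsilon)\le\alpha$. Changing each of $\xi'_v-\xi'_Z$ and $\xi'_O-\xi'_v$ by at most $\eta'$ changes $\hat p_v$ by at most $2\eta'$. Therefore
$$g_{1/\alpha}(p_v)-2\eta'\le\hat p_v\le g_\alpha(p_v)+2\eta'.\tag{2}$$
The output is
$$X_i=-r+\delta_0\sum_jg_{\alpha^{2\ell(i)-1}}(\hat p_{(i,j)}).$$
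The maps $g$ used here are $8$-Lipschitz. At time $0$ we have $\hat p=\chi^0$, so $X^0=0$.

*Distance to $K$.* For $0\le\ell\le h$ let $m^\ell=E_{\alpha^{2\ell}}[Y]$. These points lie in $K$, by Proposition 2.3. Rounding $Y$ down to the grid lowers a tilted mean by at most $\delta_0$. The error term in (2) changes $X_i$ by at most $32r\eta'\le\delta_0$. Thus
$$m_i^{\ell(i)-1}-2\delta_0\le X_i\le m_i^{\ell(i)}+\delta_0.\tag{3}$$

Let $K^\circ\supseteq K$ be the subset of $[-r,r]^n$ defined by the inequalities of type (a). It is convex and closed under $\vee$ and $\wedge$. Fix a level $\ell$ and a number $\tau\in[0,1)$. The set
$$A=\{v:g_{\alpha^{2\ell-1}}(\hat p_v)>\tau\}$$
is upward closed under $\preceq$, contains $O$, and misses $Z$. For $u\in A$ and $v\notin A$, choose $\chi^{uv}\in\mathcal S$ that is $1$ at $u$ and $0$ at $v$. Then the indicator of $A$ equals $\bigvee_u\bigwedge_v\chi^{uv}$, so it is the code of a point of $K^\circ$. Averaging these points over $\tau$ gives $q^\ell\in K^\circ$ with $|q_i^\ell-X_i|\le\delta_0$ for all $i$ of level $\ell$.

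Define $x$ by letting it agree, on the variables of level $\ell$, with the point $(q^\ell\vee m^{\ell-1})\wedge m^\ell\in K^\circ$. Then $x$ satisfies the inequalities of type (a), and $m_i^{\ell(i)-1}\le x_i\le m_i^{\ell(i)}$ for all $i$. Since $x\ge m^0$, it satisfies those of type (b). For an inequality $x_w\le c+\sum a_ix_i$ of type (c), we have $\ell(i)-1\ge\ell(w)$, so
$$x_w\le m_w^{\ell(w)}\le c+\sum a_im_i^{\ell(w)}\le c+\sum a_ix_i .$$
Hence $x\in K$. By (3), $\|x-X\|_\infty\le3\delta_0\le\delta$.

*Movement.* Let $\Delta$ denote the change in one step. The identity $\xi'_v=(1-\hat p_v)\xi'_Z+\hat p_v\xi'_O$ shows that, for every constant $c$,
$$\tfrac12|\Delta\hat p_v|\le|\Delta\xi'_v-c|+|\Delta\xi'_Z-c|+|\Delta\xi'_O-c| .$$
Sum over $v\in U$ and recall that $|U|=|Z|=|O|$. Together with Proposition 2.4, this gives
$$\|\Delta\hat p\|_1\le2\|\Delta\xi'\|_*\le2\|\Delta\xi\|_* .$$
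Hence $\|\Delta X\|_1\le16\delta_0\|\Delta\xi\|_*$. When $y^t$ changes, its code changes in at most $\|\Delta y\|_1/\delta_0+n$ places. Proposition 3.3 completes the proof. ∎

## 4. Reaching the feasible region

### 4.1. Guessing the parameters

Let the *size* of a sequence be $n+D+1$ for Theorem 1.3, and $n+T$ for Theorem 1.4. It suffices to give, for every $r>0$ and $\Lambda\ge4$, a feasible algorithm that moves $O(hr\log^5\Lambda)$ as long as $\mathrm{OPT}\le r$ and the size is at most $\Lambda$. Here $h=1$ for Theorem 1.3.

To see this, stay at the origin while $\mathrm{OPT}=0$. Afterwards, let $r$ be the least integer power of $2$ that bounds the current optimum. Let $\Lambda$ be the least of $4,16,256,\dots$ (each the square of the last) that bounds the current size. Whenever $r$ or $\Lambda$ changes, simulate the new algorithm from time $0$ and move to its current point by way of the origin. Each phase is charged at most twice its bound. The bound at least doubles from one phase to the next, so the last phase dominates.

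If $\mathrm{OPT}\le r$, an optimal trajectory stays in $[-r,r]^n$, and Proposition 3.4 applies.

*Proof of Theorem 1.4:* Apply Proposition 3.4 with $\delta=r/\Lambda^2$, and output a point of $K_t$ within $\ell_\infty$ distance $\delta$ of $X^t$. This adds at most $2n\delta T\le2r$ to the movement, which is therefore $O(hr\log^5\Lambda)$. ∎

### 4.2. Arbitrarily many insertions

For Theorem 1.3 we cannot afford a rounding cost at every step. Divide time into $D+1$ *runs*, which are the maximal intervals in which the sets $F_t$ are nested. An optimal trajectory may move, at the start of each run, to its position at the end of that run. It then changes at most $\Lambda$ times.

Put $\mu=\Lambda^{-7}$ and $\delta=\mu^3r$. Proposition 3.4 provides points
$$X^t\in B_t:=K_t+[-\delta,\delta]^n$$
whose total movement is $O(r\log^5\Lambda)$.

**Proposition 4.1** *Let $s<t$ be steps of one run, and let $0<\rho\le1$. Suppose that $a+\rho(B_s-B_s)\subseteq B_s$ and $a\notin B_t$. Then for some projection $\pi$ onto two coordinates,*
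$$\operatorname{area}\pi B_t\le(1-\rho^2/2)\operatorname{area}\pi B_s .$$

*Proof:* The box $a+[-\delta,\delta]^n$ misses $K_t$. By Proposition 2.1 ii, $\pi a\notin\pi B_t$ for some $\pi$. The centrally symmetric set $\pi a+\rho(\pi B_s-\pi B_s)$ lies in $\pi B_s$, and its area is at least $\rho^2\operatorname{area}\pi B_s$. A half-plane through $\pi a$ that misses $\pi B_t$ contains half of this set. ∎

Within a run these areas never increase, and they lie between $4\delta^2$ and $16r^2$. So the event of Proposition 4.1 can occur on at most $O(n^2\rho^{-2}\log(1/\mu))$ successive time intervals of a run.

**Algorithm 4.2 [Chase TVPI systems]** Maintain a center $c$ and an anchor $a$, both initially $0$. At step $t$:

i. If a run begins or $a\notin B_t$, perform an *update*:

- If a run begins or $c+(B_t-B_t)/(2n+2)\not\subseteq B_t$, *reset* $c$ to the centroid of $B_t$.
- Set $a\leftarrow(1-\mu)X^t+\mu c$.

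ii. Output the center of the bounding box of $K_t\cap(a+[-\delta,\delta]^n)$.

*Proof of Theorem 1.3:* We have $a\in B_t$ in step ii, so the output is feasible by Proposition 2.1 i.

We first count resets. The centroid $c$ of a convex body $B\subset R^n$ satisfies $-(B-c)\subseteq n(B-c)$ [18]. Hence $c+(B-B)/(n+1)\subseteq B$. If $s<t$ are consecutive resets in one run, then some point of $c+(B_s-B_s)/(2n+2)$ lies outside $B_t$. Proposition 4.1 applies to that point with $\rho=1/(2n+2)$. So a run has $O(n^4\log(1/\mu))$ resets.

Next we count updates. After an update at step $s$, convexity gives $a+\rho(B_s-B_s)\subseteq B_s$ with $\rho=\mu/(2n+2)$. So a run has $O(n^4\mu^{-2}\log(1/\mu))$ updates.

Between updates the bounding box only shrinks, and the output moves at most $n\delta$ in total. At an update, the output moves at most $2n\delta$ more than the anchor. The anchor moves no more than $X^t$ does, plus $4\mu nr$ for each reset. The movement in excess of that of $X^t$ is therefore $O(n^5\mu r\log(1/\mu))$ per run. Over at most $\Lambda$ runs this is $O(r)$. ∎

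## 5. Constructing the convex function

In this section we prove Theorem 3.1. The function $R$ has three parts: the bilinear term $\langle\theta,p\rangle$, a quadratic form in $\theta$ that averages at all scales of $d$, and correction terms that make the sum convex. The averaging resembles constructions used for $\ell_1$ oblivious routing (see [15]). The difficulty here is that the metric is itself a variable.

Dots denote derivatives along a line with direction $(\dot\theta,\dot p,\dot d)$, where $\sum_v\dot\theta_v=0$. All estimates are made at a point of $\Theta\times M$. Sums over pairs run over ordered pairs, including the diagonal, and all implied constants are absolute. Put $m=\max|\dot d(u,v)|$.

### 5.1. Averaging kernels

Let $\sigma_j=2^{-j}$. Let $P_0$ be the matrix with all entries $1/N$, and let $P_J$ be the identity. For $1\le j<J$ and $\sigma=\sigma_j$, define
$$U_j(d)=\min_{\varphi\in R^V}\Big\{\sigma\sum_{u,v}e^{(\varphi_u+\varphi_v-d(u,v))/\sigma}-2\sum_u\varphi_u\Big\}.$$
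The objective is coercive and has a positive definite Hessian in $\varphi$. So the minimizer is a smooth function of the symmetric matrix $d$. At the minimizer, the symmetric matrix
$$P_j(u,v)=e^{(\varphi_u+\varphi_v-d(u,v))/\sigma}$$
is doubly stochastic. This is Sinkhorn's scaling [20]. We omit the index $j$ when it is fixed.

Call a pair $(u,v)$ *far* at scale $j$ if $d(u,v)>10J\sigma_j$, and *near* otherwise. There are no far pairs at scale $0$.

**Proposition 5.1** *For $0\le j<J$:*

i. $P(u,w)\le e^{2d(u,v)/\sigma}P(v,w)$.

ii. *A far pair satisfies $P(u,v)(d(u,v)/\sigma)^2=O(2^{-14J})$. Consequently $\sum_vP(u,v)d(u,v)=O(J\sigma)$.*

iii. *The matrix $(\mathrm{Id}+P)^{-1}$ has norm at most $J$, both on $\ell_1$ and on $\ell_\infty$.*

*Proof:* Parts i and ii are trivial for $j=0$. For $j\ge1$, the row sums give $e^{-\varphi_u/\sigma}=\sum_we^{(\varphi_w-d(u,w))/\sigma}$. Thus $|\varphi_u-\varphi_v|\le d(u,v)$, which proves i. Since $P(u,u)\le1$, we have $\varphi\le0$. So $P(u,v)\le e^{-d(u,v)/\sigma}$, which proves ii.

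For iii, note that the matrix $e^{-td_\chi}$ (taken entrywise) is positive semidefinite for $t\ge0$. By the Schur product theorem, so is $e^{-d/\sigma}$. Hence the spectrum of $P$ lies in $[0,1]$; this is also true of $P_0$. Let $b_k$ be the probability that $J$ fair coins show more than $k$ heads. Then
$$(\mathrm{Id}+P)^{-1}=\sum_{k<J}b_k(-P)^k+\Big(\frac{\mathrm{Id}-P}{2}\Big)^{J}(\mathrm{Id}+P)^{-1}.$$
On $\ell_1$, the first term has norm at most $\sum_kb_k=J/2$, and the second has norm at most $\sqrt N\,2^{-J}\le1$. The bound on $\ell_\infty$ follows by symmetry. ∎

For $1\le j<J$ define
$$\lambda(u,v)=\dot\varphi_u+\dot\varphi_v-\dot d(u,v),\qquad a_u^2=\sum_vP(u,v)\lambda(u,v)^2,\qquad I_j=\frac1\sigma\sum_ua_u^2 .$$
Put $I_0=I_J=0$ and $I=\sum_jI_j$. We have
$$\dot P=P\lambda/\sigma,\qquad\ddot P(u,v)=P(u,v)\big(\lambda(u,v)^2/\sigma^2+(\ddot\varphi_u+\ddot\varphi_v)/\sigma\big).$$
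The row sums of $P$ are constant. Therefore $\sum_vP(u,v)\lambda(u,v)=0$, and
$$((\mathrm{Id}+P)\dot\varphi)_u=\sum_vP(u,v)\dot d(u,v),\qquad((\mathrm{Id}+P)\ddot\varphi)_u=-a_u^2/\sigma.\tag{4}$$
Proposition 5.1 iii now gives
$$\sum_{u,v}\dot P^2/P=I_j/\sigma,\qquad\sum_{u,v}|\ddot P|=O(JI_j/\sigma),\tag{5}$$
and, entry by entry,
$$|\dot P|=O(Jm/\sigma)P,\qquad|\ddot P|=O(J^3m^2/\sigma^2)P.\tag{6}$$
Finally, $\dot U_j=-\sum P\dot d$. Since the rows and columns of $\dot P$ sum to zero,
$$\ddot U_j=-\sum\dot P\dot d=\sum\dot P\lambda=I_j.\tag{7}$$

### 5.2. The function

For $1\le j\le J$ and a pair $c=(w,w')$, put $Q_j(v,c)=P_j(v,w)P_{j-1}(v,w')$. For each $v$ this is a probability distribution on pairs. Define
$$G(\theta,d)=\max_\beta\sum_{j=1}^J\sigma_j\sum_{v,c}Q_j(v,c)\big(\theta_v\beta_{j,c}-\tfrac12\beta_{j,c}^2\big).\tag{8}$$
The maximizing $\beta_{j,c}$ is the average of $\theta$ with weights $Q_j(\cdot,c)$. So $G$ is smooth, and $|\beta_{j,c}|\le1$.

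We need correction terms for the index pairs $(0,l)$ with $0\le l<J$, and for the pairs $(i,l)$ with $1\le i<l<J$. For such a pair let
$$W(u,v,w)=P_l(u,v)P_i(u,w),\qquad H_{uvw}=\begin{cases}p_u-p_v&\text{if }i=0,\\ d(u,w)-d(v,w)&\text{if }i\ge1.\end{cases}$$
In both cases $H$ is linear in $(p,d)$, and $|H_{uvw}|\le d(u,v)$. Put $\kappa=\varepsilon/(6J)$ and
$$\Gamma_{il}=\frac1{\sigma_l}\sum_{u,v,w}WH^2,\qquad\Gamma=\frac1\kappa\sum_l\Gamma_{0l}+\sum_{1\le i<l}\Gamma_{il},\qquad\Omega=\sum_{j=1}^{J-1}U_j+\frac1N\sum_{u,v}d(u,v)^2 .$$
With absolute constants $C_1,C_2$ to be chosen, the function is
$$R=\langle\theta,p\rangle+\kappa G+C_1\Gamma+C_2\frac{J^3}{\kappa}\,\Omega .$$

### 5.3. The gradient

*Proof of property ii:* We have
$$\xi_v-p_v=\kappa\sum_j\sigma_j\sum_cQ_j(v,c)\beta_{j,c},$$
which vanishes when $\theta=0$. For $j<J$, Proposition 5.1 i gives $Q_j(v,c)\ge e^{-3d(u,v)/\sigma_j}Q_j(u,c)$. So the rows $Q_j(u,\cdot)$ and $Q_j(v,\cdot)$ are at $\ell_1$ distance at most $6d(u,v)/\sigma_j$. For $j=J$ their distance is at most $2$. The left side of (1) is thus at most $\kappa(6J\,d(u,v)+2\sigma_J)$, which proves (1). ∎

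*Proof of property iii:* Take the direction $(0,[\chi']-[\chi])$. Let $e_v=|\chi'_v-\chi_v|$ and $s=\sum_ve_v$. Then $|\dot p_v|=e_v$, $|\dot d(u,v)|\le e_u+e_v$, and $m\le s$.

Double stochasticity gives $\sum P_j|\dot d|\le2s$. Hence $|\dot\Omega|=O(Js)$. By (4) and Proposition 5.1 iii, we also have $\sum|\dot P_j|=O(Js/\sigma_j)$. Differentiating (8) at the maximizer gives $|\dot G|=O(J^2s)$. Clearly $|\langle\theta,\dot p\rangle|\le s$.

It remains to bound
$$\dot\Gamma_{il}=\frac1{\sigma_l}\sum\big(2WH\dot H+\dot WH^2\big).$$
All three one-variable marginals of $W$ equal $\mathbf 1$, and $|\dot H_{uvw}|\le e_u+e_v+2e_w$. So $\sum W|\dot H|\le4s$. Also $\sum|\dot W|=O(Js/\sigma_l)$. The triples in which $(u,v)$ is near at scale $l$ therefore contribute $O(J^3s)$. By (6) and Proposition 5.1 ii, the others contribute $O(N^22^{-14J}Js)=O(s)$.

The coefficients in $\Gamma$ sum to $O(J/\kappa)$. Altogether $|\dot R|=O(J^4s/\kappa)=O(J^5s/\varepsilon)$. ∎

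### 5.4. Convexity

Define
$$A_{il}=\frac1{\sigma_l}\sum_{u,v,w}W\dot H^2,\qquad A=\frac1\kappa\sum_lA_{0l}+\sum_{1\le i<l}A_{il}.$$
We prove two estimates and then combine them.

**Proposition 5.2** *The second derivative of $\langle\theta,p\rangle+\kappa G$ is at least $-O(A+J^2I)$.*

*Proof:* Let $\beta$ be the maximizer in (8) at the given point. We may let $\beta$ move along the line with any constant velocity $\gamma$. This gives a lower bound on $G$ that is exact at the given point, and hence a lower bound on $\ddot G$. Put
$$\psi_v=\sum_j\sigma_j\sum_c\dot Q_j(v,c)\beta_{j,c}.$$
In the resulting second derivative, the terms that contain $\dot\theta$ are
$$2\sum_v\dot\theta_v\Big(\dot p_v+\kappa\psi_v+\kappa\sum_j\sigma_j\sum_cQ_j(v,c)\gamma_{j,c}\Big).\tag{9}$$
Choose
$$\zeta=\dot p/\kappa+\psi,\qquad\gamma_{j,(w,w')}=-(\zeta_w-\zeta_{w'})/\sigma_j .$$
The sum over $j$ in (9) then telescopes to $-(P_J\zeta)_v+(P_0\zeta)_v$. So the expression in parentheses does not depend on $v$. Since $\sum_v\dot\theta_v=0$, (9) vanishes.

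The remaining terms are
$$\kappa\sum_j\sigma_j\sum_{v,c}\Big(-Q_j\gamma^2+2\dot Q_j(\theta_v-\beta)\gamma+\ddot Q_j(\theta_v\beta-\tfrac12\beta^2)\Big)\ \ge\ -\kappa\sum_j\sigma_j\sum_{v,c}\Big(3Q_j\gamma^2+2\frac{\dot Q_j^2}{Q_j}+2|\ddot Q_j|\Big).$$
Here entries that vanish identically are omitted. By (5) and the Cauchy–Schwarz inequality, the last two terms on the right contribute $O(\kappa JI)$.

For the first term, define
$$\mathcal E_l(f)=\frac1{\sigma_l}\sum_{u,v}P_l(u,v)(f_u-f_v)^2,\qquad\mathcal E=\sum_{l<J}\mathcal E_l .$$
The inequality $(\zeta_w-\zeta_{w'})^2\le2(\zeta_w-\zeta_v)^2+2(\zeta_{w'}-\zeta_v)^2$ gives
$$\sum_j\sigma_j\sum_{v,c}Q_j\gamma^2\le6\,\mathcal E(\zeta)\le\frac{12}{\kappa^2}\sum_lA_{0l}+12\,\mathcal E(\psi).$$
Since $\kappa\le1/J$, it suffices to prove
$$\mathcal E(\psi)=O\Big(J^3I+J\sum_{1\le i<l}A_{il}\Big).\tag{10}$$

By the product rule, $\psi$ is a sum of vectors $f$, one for each $1\le i<J$ and each $k\in\{i-1,i+1\}$. Each has the form
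$$f_v=\sum_{w,w'}\nu_v(w,w')\,\lambda(v,w)\,b(w,w'),\qquad\nu_v(w,w')=P_i(v,w)P_k(v,w'),\qquad|b|\le1,$$
where $\lambda$ and $a$ refer to scale $i$. In particular $|f_v|\le a_v$. For $l\le i$ this already gives $\mathcal E_l(f)\le4I_i$.

Now let $i<l<J$, so that $k<J$. Fix $u,v$ and put $t=d(u,v)/\sigma_i$. We claim that
$$(f_u-f_v)^2=O\Big(t\,(a_u^2+a_v^2)+\sum_wP_i(u,w)\dot H_{uvw}^2\Big).\tag{11}$$
This is clear if $t\ge1$. If $t<1$, then $\nu_v/\nu_u=1+O(t)$, by Proposition 5.1 i. Let $\bar b$ be the mean of $b$ under $\nu_v$. The function $\lambda(v,w)$ has mean zero under $\nu_v$, and $\lambda(u,w)$ has mean zero under $\nu_u$. Moreover, $\lambda(v,w)-\lambda(u,w)-\dot H_{uvw}$ does not depend on $w$. Hence
$$f_v-f_u=\sum_{w,w'}(\nu_v-\nu_u)\,\lambda(u,w)\,(b-\bar b)+\sum_{w,w'}\nu_v\,\dot H_{uvw}\,(b-\bar b).$$
The first sum is $O(ta_u)$, and the second is $O(\sum_wP_i(u,w)|\dot H_{uvw}|)$. This proves (11).

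Multiply (11) by $P_l(u,v)/\sigma_l$ and sum. By Proposition 5.1 ii,
$$\mathcal E_l(f)=O(JI_i+A_{il}).$$
There are fewer than $2J$ vectors $f$, so $\mathcal E(\psi)\le2J\sum_f\mathcal E(f)$. This yields (10). ∎

**Proposition 5.3** $\ddot\Gamma\ge A-O(J^3/\kappa)\,(I+m^2/N)$.

*Proof:* Using $4|\dot WH\dot H|\le W\dot H^2+4\dot W^2H^2/W$, we get
$$\ddot\Gamma_{il}=\frac1{\sigma_l}\sum\big(2W\dot H^2+4\dot WH\dot H+\ddot WH^2\big)\ge A_{il}-\frac1{\sigma_l}\sum d(u,v)^2\Big(4\frac{\dot W^2}{W}+|\ddot W|\Big).$$
By (5) and the Cauchy–Schwarz inequality,
$$\sum\big(\dot W^2/W+|\ddot W|\big)=O\big(JI_l/\sigma_l+JI_i/\sigma_i\big).$$
Since $\sigma_l\le\sigma_i$, the triples in which $(u,v)$ is near at scale $l$ contribute $O(J^3(I_l+I_i))$ to the subtracted sum. By (6) and Proposition 5.1 ii, the others contribute
$$O\big(2^JN^22^{-14J}J^3m^2\big)=O(m^2/N).$$
In $\Gamma$, the total coefficient of the terms that involve any one $I_j$ is $O(1/\kappa+J)=O(1/\kappa)$. The sum of all coefficients is $O(J/\kappa)$. The claim follows. ∎

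*Proof of property i:* By (7), $\ddot\Omega\ge I+m^2/N$. Choose $C_1$ so large that $C_1A$ absorbs the multiple of $A$ in Proposition 5.2. Then choose $C_2$ so large that $C_2(J^3/\kappa)\ddot\Omega$ absorbs the remaining negative terms of Propositions 5.2 and 5.3. We obtain $\ddot R\ge0$ at every point of $\Theta\times M$, in every admissible direction. This completes the proof of Theorem 3.1. ∎

## 6. Three variables per inequality

The following argument adapts the known $\Omega(\sqrt n)$ lower bound for general convex bodies [6].

*Proof of Proposition 1.5:* Assume $n\ge4$, and let $k$ be the largest power of $2$ with $4k\le n$. Let $h^1,\dots,h^k$ be the rows of a Hadamard matrix, and let $s_1,\dots,s_k$ be independent random signs. Use variables $x,z\in R^k$, and read $z_0$ as $0$. The system at step $t$ is
$$z_i=z_{i-1}+k^{-2}h_i^tx_i\quad(1\le i\le k),\qquad z_k=k^{-2}s_t .$$
Add variables $x',z'$ and the TVPI constraints $x+x'=0$ and $z+z'=0$. Each equation above can then be written as two covering inequalities with at most three variables.

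The system forces $\langle h^t,x\rangle=s_t$. Since $\|h^t\|_\infty=1$, every online algorithm moves at least $1$ per step in expectation, and at least $k$ in total.

Offline, keep $x$ at $k^{-1}\sum_ts_th^t$. This point has Euclidean norm $1$, so its $\ell_1$ norm is at most $\sqrt k$. Each $z_i$ then has absolute value at most $k^{-3/2}$, so $z$ moves at most $2\sqrt k$ in total. Counting the copies, $\mathrm{OPT}\le6\sqrt k$. ∎

## 7. Concluding remarks

We showed that a solution of a changing TVPI system can be maintained with movement within a factor $O(\log^5(n+D))$ of the optimum. For $h$-stratified systems the factor is $O(h\log^5(n+T))$.

We were not able to remove $D$ from Theorem 1.3. Whether TVPI systems admit a ratio polylogarithmic in $n$ alone remains open. Such a ratio could not be $o(\log n)$. Indeed, a point with $1\ge x_1\ge\dots\ge x_n\ge0$ describes the distribution of the unoccupied position when $n$ servers stand on $n+1$ equally spaced points of a line. A request is a TVPI equation, so the $\Omega(\log n)$ bound of Bubeck, Coester, and Rabani [4] applies.

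By comparison of norms, Theorem 1.3 gives the ratio $O(n^{1-1/q}\log^5(n+D))$ in $\ell_q$. Fixing the variables one at a time to random signs shows that the factor $n^{1-1/q}$ is necessary. So in every $\ell_q$, the second variable in each inequality costs at most a factor polylogarithmic in $n+D$.

Theorem 1.4 depends on the stratification. General pre-Leontief systems also have a distinguished feasible point in each bounding box, namely its top corner. We do not know whether they can be chased with a ratio polylogarithmic in $n+T$.

Each step of Algorithm 3.2 minimizes an explicit convex function, but the domain $M$ is hard to describe, and we make no claim about running time. It would be interesting to obtain the same ratios with work per step comparable to that of the algorithms in [9].

## References

[1] C. J. Argue, A. Gupta, G. Guruganesh, and Z. Tang. Chasing convex bodies with linear competitive ratio. arXiv:1905.11877, 2019.

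[2] N. Bansal, N. Buchbinder, A. Mądry, and J. Naor. A polylogarithmic-competitive algorithm for the $k$-server problem. *J. ACM*, 62, 2015.

[3] S. Bhattacharya, N. Buchbinder, R. Levin, and T. Saranurak. Chasing positive bodies. arXiv:2304.01889, 2023.

[4] S. Bubeck, C. Coester, and Y. Rabani. The randomized $k$-server conjecture is false! arXiv:2211.05753, 2022.

[5] S. Bubeck, M. B. Cohen, J. R. Lee, Y. T. Lee, and A. Mądry. $k$-server via multiscale entropic regularization. In *Proc. 50th ACM Symposium on Theory of Computing*, 2018.

[6] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. arXiv:1811.00999, 2018.

[7] N. Buchbinder, A. Gupta, M. Molinaro, and J. Naor. $k$-servers with a smile: online algorithms via projections. In *Proc. 30th ACM-SIAM Symposium on Discrete Algorithms*, 2019.

[8] N. Christianson. A linear lower bound for convex body chasing in every norm. arXiv:2610.32670, 2026.

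[9] E. Cohen and N. Megiddo. Improved algorithms for linear inequalities with two variables per inequality. *SIAM J. Comput.*, 23, 1994.

[10] R. W. Cottle and A. F. Veinott Jr. Polyhedral sets having a least element. *Math. Prog.*, 3:238–249, 1972.

[11] M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.*, 78:385–390, 1980.

[12] H. Edelsbrunner, G. Rote, and E. Welzl. Testing the necklace condition for shortest tours and optimal factors in the plane. *Theoret. Comput. Sci.*, 66:157–180, 1989.

[13] J. Friedman and N. Linial. On convex body chasing. *Discrete Comput. Geom.*, 9:293–321, 1993.

[14] D. S. Hochbaum and J. Naor. Simple and fast algorithms for linear and integer programs with two variables per inequality. *SIAM J. Comput.*, 23:1179–1192, 1994.

[15] J. Li. Faster parallel algorithm for approximate shortest path. In *Proc. 52nd ACM Symposium on Theory of Computing*, 2020.

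[16] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.

[17] G. S. Lueker, N. Megiddo, and V. Ramachandran. Linear programming with two variables per inequality in poly log time. *SIAM J. Comput.*, 19:1000–1010, 1990.

[18] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, second edition, 2014.

[19] M. Sellke. Chasing convex bodies optimally. arXiv:1905.11968, 2019.

[20] R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.*, 35:876–879, 1964.
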